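# Lipschitz Stabilization and the Price of an Estimated Guide in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider fixed design regression with independent normal errors of known variances, and squared error loss at the design points weighted by the inverse variances. It is shown that every estimator can be replaced by a $(1+1/\delta)$-Lipschitz function of the data whose risk, at every regression function, is at most that of the original estimator when the errors are multiplied by $1+\delta$. The Lipschitz constant is the best possible. The replacement is explicit for monotone estimators and non-constructive in general. It allows any non-parametric method to be combined with an additive guide computed from the same data in any way. If the correction lies in a convex class with minimax risk $R$, and the guide has mean squared error at most $k$ about its target, the risk $(R^{1/3}+k^{1/3})^3$ is attainable, and the exponent $1/3$ cannot be improved. Bounds of the same form are obtained for root-$n$ consistent multiplicative guides with bounded corrections, and for additive guides known only to lie in a convex family.

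*Key words:* complete class, convex constraint, Lipschitz estimator, minimax risk, monotone operator, parametric guide

## 1. Introduction

Let responses $Y_i=m(x_i)+\epsilon_i$ be recorded at arbitrary design points $x_1,\dots,x_n$, the errors being independent and normal with known variances $\sigma_i^2$. Functions are identified with their vectors of values, and loss is measured by $\|u\|^2=\sum_i u(x_i)^2/\sigma_i^2$. On this scale a linear model with $q$ parameters has risk $q$, while a twice differentiable curve typically has risk of order $n^{1/5}$.

A guided estimator starts from a rough fit $\hat g$ and applies a non-parametric rule $S$ to what remains, giving $\hat g+S(Y-\hat g)$ or $\hat g\cdot S(Y/\hat g)$. Glad (1998, th. 2) showed for the second form that fitting the guide to the same data changes neither the leading bias nor the leading variance. In that theorem $S$ is a local polynomial smoother, and the guide is a smooth parametric function whose estimator has an influence function. We ask whether the guide can be had free of charge for every non-parametric method and every way of fitting. The obstacle is that rules based on thresholding or model selection may respond violently to a small change of input, and a guide computed from the data can produce exactly the harmful change.

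Our remedy is to stabilize the rule. Put $\tau=1+\delta$. If the mean $\theta$ of an observation $y$ were known, we could magnify the errors and compute $S(\theta+\tau(y-\theta))$. Substituting the estimate itself for $\theta$ leads to the equation

$$\tilde S(y)=S\big(\tilde S(y)+\tau\{y-\tilde S(y)\}\big). \tag{1}$$

When $S$ is monotone, (1) has a unique solution once the jumps of $S$ are filled in. This solution is $(1+1/\delta)$-Lipschitz, and for every realization of the errors it is at least as accurate as $S$ applied with magnified errors. Since every rule is dominated by a monotone one, every rule can be made Lipschitz, with a constant that depends on neither the rule nor $n$. The cost corresponds to losing a fraction of about $2\delta$ of the sample.

This settles the price of an additive guide. Suppose that $m-g_0$ belongs to a convex class $\mathcal F$ with minimax risk $R(\mathcal F)$, and that $E\|\hat g-g_0\|^2\le k$. We obtain a guided estimator with

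$$\big(E\|\hat m-m\|^2\big)^{1/3}\le R(\mathcal F)^{1/3}+k^{1/3}. \tag{2}$$

Thus the minimax risk for a known guide is retained, including its constant, whenever $k=o(R(\mathcal F))$. If the guide is only known to lie in a convex family $\mathcal G$, then

$$R(\mathcal G+\mathcal F)^{1/3}\le R(\mathcal F)^{1/3}+C\,R(\mathcal G)^{1/3} \tag{3}$$

for a universal constant $C$, with no identifiability condition. One might expect square roots in (2) and (3), but we show that the cube roots are necessary.

Parametric guides go back to Hjort & Glad (1995) for densities. Martins-Filho *et al.* (2008) and Fan *et al.* (2009) extend Glad's theorem to other corrections and to quasi-likelihood, still with local polynomials. Li & Zhang (2026) and Zhou (2026) obtain minimax rates for Hölder corrections of a black-box guide trained in advance. Exact asymptotic minimax constants are known for special classes such as ellipsoids (Pinsker, 1980). For general convex classes Neykov (2022) determines the risk up to constant factors, which is too coarse to show that a guide is free. Mourtada (2023) studies sums of classes for a different criterion, the minimax regret of coding.

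Lipschitz continuity is a common assumption in the analysis of estimators, see for example Bellec & Zhang (2021). Least squares over a convex set has this property, but can be far from minimax (Chatterjee, 2014). Our ingredients are classical: the completeness of generalized Bayes rules (Brown, 1971) and the parametrization of monotone operators by Minty (1962). Gribonval (2011) represents posterior means as penalized least squares estimators, and Yukawa (2025) converts discontinuous shrinkage operators into continuous ones by a closely related inversion. To our knowledge, the risk comparison for (1), its sharp constant, and the consequences (2) and (3) are new.

Section 2 proves the stabilization theorem. Section 3 treats estimated guides, first additive and then multiplicative. In section 4 we compare the minimax risks for known and unknown guides, and section 5 shows that the exponent $1/3$ is exact.

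We do not treat pointwise risk or computational cost. Unknown variances and non-normal errors are covered only for rules that are already monotone, as explained in remark 1.

## 2. The stabilized estimator with a fixed guide

Let $\langle\cdot,\cdot\rangle$ be the inner product belonging to $\|\cdot\|$. Products and ratios of vectors are taken coordinatewise, and all classes are non-empty.

**Condition 1**

The errors $\epsilon_i$ are independent $\mathcal N(0,\sigma_i^2)$ variables with known $\sigma_i>0$. Equivalently, $\epsilon$ is standard normal for $\langle\cdot,\cdot\rangle$.

A *rule* is a Borel map $S:\mathbb R^n\to\mathbb R^n$. Its risk at noise level $\tau$, and the minimax risk of a class $\mathcal F$, are

$$\rho_\tau(S,\theta)=E\|S(\theta+\tau\epsilon)-\theta\|^2,\qquad R_\tau(\mathcal F)=\inf_S\sup_{\theta\in\mathcal F}\rho_\tau(S,\theta).$$

We write $R=R_1$, and note that $R(\mathcal F)\le n$. With a fixed guide $g_0$, the estimator $g_0+S(Y-g_0)$ has risk $\rho_1(S,m-g_0)$, so in this section the guide is simply subtracted. Auxiliary randomization is allowed throughout, since it can be averaged out by Jensen's inequality.

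For convex $\mathcal F$ and $\tau\ge1$,

$$R_\tau(\mathcal F)\le\tau^2R(\mathcal F),\qquad R(\tau\mathcal F)\le\tau^2R(\mathcal F). \tag{4}$$

Indeed, $R_\tau(\mathcal F)=\tau^2R(\mathcal F/\tau)$, and a translate of $\mathcal F/\tau$ lies in $\mathcal F$. Also $R(\tau\mathcal F)=\tau^2R_{1/\tau}(\mathcal F)$, and $R_s$ is non-decreasing in $s$ because noise can be added.

A set $A\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle u-u',v-v'\rangle\ge0$ for all $(u,v),(u',v')\in A$. A rule is monotone on $\Omega$ if its graph over $\Omega$ is monotone. The first lemma is a form of the classical complete class theorem, and we include a proof.

**Lemma 1**

*Assume condition 1, and let $b:\mathbb R^n\to[0,\infty]$. Suppose that for each finite set $\Theta$ and each $\eta>0$ some rule has $\rho_\tau\le b+\eta$ on $\Theta$. Then there is a rule $S^*$, monotone on a Borel set of full Lebesgue measure, such that $\rho_\tau(S^*,\theta)\le b(\theta)$ for all $\theta$.*

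*Proof.* We may assume that $b(\theta_0)<\infty$ for some $\theta_0$. Let $\Theta\ni\theta_0$ be a finite set on which $b$ is finite. For a prior $\pi$ on $\Theta$, the posterior mean $S_\pi$ is the gradient of the convex function

$$y\mapsto\tau^2\log\sum_\theta\pi_\theta\exp\{(\langle y,\theta\rangle-\|\theta\|^2/2)/\tau^2\},$$

and is therefore monotone. Its risks are continuous in $\pi$ by bounded convergence. Put

$$\Psi(\pi)=\sum_\theta\pi_\theta\{\rho_\tau(S_\pi,\theta)-b(\theta)\}.$$

The assumption and the Bayes property give $\Psi\le0$. Let $\pi$ maximize $\Psi$, fix $\theta\in\Theta$, and let $\pi(t)$ mix $\pi$ with the point mass at $\theta$ in proportions $1-t$ and $t$. Since $S_\pi$ is Bayes for $\pi$,

$$\Psi(\pi)\ge\Psi(\pi(t))\ge(1-t)\Psi(\pi)+t\{\rho_\tau(S_{\pi(t)},\theta)-b(\theta)\}.$$

Hence $\rho_\tau(S_{\pi(t)},\theta)\le b(\theta)$ for $t>0$. Letting $t\to0$ shows that $\rho_\tau(S_\pi,\cdot)\le b$ on all of $\Theta$.

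Let $\mathcal C_\Theta$ be the set of rules that are monotone on some set of full measure and satisfy $\rho_\tau\le b$ on $\Theta$. Regard it as a subset of the $L_2$ space of the law of $\theta_0+\tau\epsilon$. It is non-empty, convex and bounded. It is also closed, by Fatou's lemma applied along an almost everywhere convergent subsequence. The sets $\mathcal C_\Theta$ are thus weakly compact, and they have the finite intersection property. Take $S^*$ in their intersection. ∎

In particular, minimax rules exist, and $R_\tau(\mathcal F)$ is the supremum of $R_\tau$ over the finite subsets of $\mathcal F$.

From now on,

$$\delta>0,\qquad\tau=1+\delta,\qquad L=\tau/\delta=1+1/\delta.$$

The next lemma involves no probability.

**Lemma 2**

*Let $S$ be monotone on a non-empty set $\Omega$. There is an $L$-Lipschitz rule $\tilde S$ with the following property. If $\theta+\tau z\in\Omega$ and $e=S(\theta+\tau z)-\theta$, then for every $d\in\mathbb R^n$,*

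$$\|\tilde S(\theta+z+d)-\theta\|^2\le\|e\|^2+L^2\|d\|^2, \tag{5}$$

*and, if $\delta<1$,*

$$\|\tilde S(\theta+z+d)-\theta-d\|^2\le\frac{\|e\|^2}{1-\delta^2}+\frac{\|d\|^2}{\delta^2}. \tag{6}$$

*Proof.* Extend the graph of $S$ over $\Omega$ to a maximal monotone set $A$. The theorem of Minty (1962) states that $(u,v)\mapsto u+\delta v$ maps such a set bijectively onto $\mathbb R^n$. Define $\tilde S(y)=v$, where

$$(u,v)\in A,\qquad u+\delta v=\tau y.$$

This is the precise meaning of (1). For two arguments $y$ and $y'$,

$$\tau\langle v-v',y-y'\rangle=\langle v-v',u-u'\rangle+\delta\|v-v'\|^2\ge\delta\|v-v'\|^2,$$

so $\tilde S$ is $L$-Lipschitz.

Now take $y=\theta+z+d$ and put $w=v-\theta$. The pair $(\theta+\tau z,\theta+e)$ belongs to $A$, and $u-(\theta+\tau z)=\delta(Ld-w)$. Monotonicity gives $\langle w-e,Ld-w\rangle\ge0$, which is equivalent to

$$\|2w-(e+Ld)\|\le\|e-Ld\|. \tag{7}$$

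Therefore $2\|w\|\le\|e+Ld\|+\|e-Ld\|$. Squaring, and using the Cauchy–Schwarz inequality and the parallelogram law, we obtain (5).

With $d'=d/\delta$, inequality (7) also gives

$$2\|w-d\|\le\|e+(1-\delta)d'\|+\|e-(1+\delta)d'\|.$$

By the Cauchy–Schwarz inequality with weights $1-\delta$ and $1+\delta$,

$$2\|w-d\|^2\le\frac{\|e+(1-\delta)d'\|^2}{1-\delta}+\frac{\|e-(1+\delta)d'\|^2}{1+\delta}=\frac{2\|e\|^2}{1-\delta^2}+2\|d'\|^2.$$

This is (6). ∎

We shall use the transportation inequality of Talagrand (1996). If the law of $\xi$ has Kullback–Leibler divergence $\kappa$ from the standard normal law, then $\xi$ can be coupled with a standard normal $\epsilon'$ so that $E\|\xi-\epsilon'\|^2\le2\kappa$.

**Theorem 1**

*Assume condition 1. For every rule $S$ and every $\delta>0$ there is an $L$-Lipschitz rule $\tilde S$ such that, for all $\theta\in\mathbb R^n$,*

$$\rho_1(\tilde S,\theta)\le\rho_\tau(S,\theta). \tag{8}$$

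*More generally, for any random vector $D$, with arbitrary dependence on $\epsilon$,*

$$E\|\tilde S(\theta+\epsilon+D)-\theta\|^2\le\rho_\tau(S,\theta)+L^2E\|D\|^2, \tag{9}$$

*and for all $t>0$,*

$$P\{\|\tilde S(\theta+\epsilon)-\theta\|^2>\rho_\tau(S,\theta)+2L^2t\}\le e^{-t}. \tag{10}$$

*No Lipschitz constant smaller than $L$ permits (8) for every $S$, even when $n=1$.*

*Proof.* Apply lemma 1 with $b=\rho_\tau(S,\cdot)$, and then lemma 2 to $S^*$. Almost surely $\theta+\tau\epsilon$ lies in the set where $S^*$ is monotone. Taking expectations in (5) gives (9), and hence (8).

For (10) we use Marton's conditioning argument. Suppose that the event has probability $p>0$. The law of $\epsilon$ conditioned on it has divergence $\log(1/p)$. By Talagrand's inequality and (9), the conditional mean loss is at most $\rho_\tau(S,\theta)+2L^2\log(1/p)$. It also exceeds $\rho_\tau(S,\theta)+2L^2t$, so $p\le e^{-t}$.

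For the last assertion let $n=1$, $\sigma_1=1$ and $S(y)=a\operatorname{sign}(y)$. Then $\rho_\tau(S,\pm a)=4a^2\Phi(-a/\tau)$, where $\Phi$ is the standard normal distribution function. Let $T$ be $L'$-Lipschitz, where we may assume $1\le L'<L$, and fix $c$ with $1/L<c<1/L'$. For $0\le y\le ca$,

$$|T(y)-a|+|T(-y)+a|\ge2a(1-L'c).$$

Consequently,

$$\rho_1(T,a)+\rho_1(T,-a)\ge2a^2(1-L'c)^2\{\Phi(-(1-c)a)-\Phi(-a)\}.$$

Since $1-c<1-1/L=1/\tau$, the right hand side exceeds $8a^2\Phi(-a/\tau)$ for large $a$. Thus no such $T$ satisfies (8). ∎

We call $\tilde S$ the *stabilization* of $S$. By (4) and (8), every convex class $\mathcal F$ admits, for each $L>1$, an $L$-Lipschitz rule with maximum risk at most $\{L/(L-1)\}^2R(\mathcal F)$. Inequality (10) turns any bound on expected loss into an exponential tail bound, again with leading constant one. By a change of scale, the theorem holds at any noise level $s$, with $\rho_{\tau s}$ in place of $\rho_\tau$ and $s^2t$ in place of $t$ inside the probability.

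*Remark 1.* Many rules are already monotone on $\mathbb R^n$. Any global minimizer of $\|y-v\|^2+\mathrm{pen}(v)$ is monotone, however irregular the penalty, as one sees by adding the optimality inequalities at two arguments. This includes best subset selection and least squares splines with free knots. For such rules lemma 1 is not needed, and (8), (9) and (11) below hold for every error distribution and any choice of the weights $\sigma_i$.

*Remark 2.* A monotone linear smoother has stabilization $\tau(I+\delta S)^{-1}S$. Hard thresholding at $\lambda$ becomes the firm thresholding of Gao & Bruce (1997), with thresholds $\lambda/\tau$ and $\lambda$.

## 3. The stabilized estimator with an estimated guide

Let $\hat g$ now be any random vector, for example the output of an arbitrary algorithm applied to $Y$. Define

$$\hat m=\hat g+\tilde S(Y-\hat g).$$

The vector $g_0$ below plays the part of Glad's least false guide. It need not be known, and it may be chosen to make the bound smallest.

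**Theorem 2**

*Assume condition 1 and let $0<\delta<1$. For every rule $S$, every guide $\hat g$ and all non-random $m$ and $g_0$,*

$$E\|\hat m-m\|^2\le\frac{\rho_\tau(S,m-g_0)}{1-\delta^2}+\frac{E\|\hat g-g_0\|^2}{\delta^2}. \tag{11}$$

*Further, let $\mathcal F$ be convex with $R(\mathcal F)>0$, and let $k>0$. Then $S$ and $\delta$ can be chosen, depending only on $\mathcal F$ and $k$, so that (2) holds whenever $m-g_0\in\mathcal F$ and $E\|\hat g-g_0\|^2\le k$.*

*Proof.* Put $\theta=m-g_0$ and $d=g_0-\hat g$. Then $\hat m-m=\tilde S(\theta+\epsilon+d)-\theta-d$. Inequality (11) follows from (6), applied to the rule $S^*$ in the proof of theorem 1.

Let $S$ be minimax for $\mathcal F$ at level $\tau$. By (4), the right hand side of (11) is at most

$$\frac{1+\delta}{1-\delta}R(\mathcal F)+\frac{k}{\delta^2}.$$

Put $t=\{k/R(\mathcal F)\}^{1/3}$ and $\delta=t/(1+t)$. The bound becomes $(1+3t+2t^2+t^3)R(\mathcal F)$, which is at most $(1+t)^3R(\mathcal F)$. ∎

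Only the mean squared error of the guide enters. No expansion of $\hat g$ is required, and no data are set aside for fitting it. Nor is exact knowledge of $k$ needed for first order optimality: any $\delta\to0$ with $k/\delta^2=o(R(\mathcal F))$ will do.

Taking $\hat g=0$ and optimizing over $g_0$ shows that the stabilized minimax rule of a convex class satisfies

$$\rho_1(\tilde S,m)\le\frac{1+\delta}{1-\delta}R(\mathcal F)+\frac{\operatorname{dist}(m,\mathcal F)^2}{\delta^2}\qquad\text{for all }m. \tag{12}$$

At noise level $s\ge1$ the same bound is attainable with $s^2R(\mathcal F)$ in place of $R(\mathcal F)$.

### 3.1. Multiplicative version

A multiplicative guide alters the geometry of the problem as well as its origin. We therefore allow each value $\beta$ of the guide parameter to have its own rule $S_\beta$ for estimating $m$. Glad's estimator corresponds to $S_\beta(y)=g_\beta\cdot S(y/g_\beta)$ with $g_\beta=m(\cdot,\beta)$, but no regularity in $\beta$ or in $y$ is assumed.

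**Theorem 3**

*Assume condition 1. Let $\hat\beta$ be a statistic with countably many values and entropy $H$, and put $p_\beta=P(\hat\beta=\beta)$. For arbitrary rules $S_\beta$ and non-random vectors $\theta_\beta$,*

$$E\|\tilde S_{\hat\beta}(Y)-\theta_{\hat\beta}\|^2\le\sum_\beta p_\beta\,\rho_\tau(S_\beta,\theta_\beta)+L^2\Big\{(2H)^{1/2}+\big(E\|\theta_{\hat\beta}-m\|^2\big)^{1/2}\Big\}^2. \tag{13}$$

*Proof.* Given $\hat\beta=\beta$, the law of $\epsilon$ has divergence at most $\log(1/p_\beta)$ from the standard normal law. Applying Talagrand's inequality for each $\beta$, we obtain a standard normal $\epsilon'$, independent of $\hat\beta$, with $E\|\epsilon-\epsilon'\|^2\le2H$. Write

$$Y=\theta_{\hat\beta}+\epsilon'+D,\qquad D=(m-\theta_{\hat\beta})+(\epsilon-\epsilon').$$

Apply (9) conditionally on $\hat\beta$, and bound $E\|D\|^2$ by Minkowski's inequality. ∎

With $\theta_\beta=m$, the first term is the risk at level $\tau$ that would result if the guide came from an independent sample. Reusing the data costs at most $2L^2H$ more. Russo & Zou (2016) bound selection effects by information under a sub-Gaussian assumption, which stabilization makes unnecessary here.

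**Corollary 1**

*Assume condition 1. Let $\mathcal F$ be a convex class of vectors with coordinates bounded in absolute value by $c$. Let the guides satisfy $\|g_\beta-g_{\beta'}\|^2\le cn|\beta-\beta'|^2$ for $\beta,\beta'\in\mathbb R^q$. For each $0<\delta\le1/2$ and each estimator $\hat\beta$ there is an estimator $\hat m$ such that*

$$E\|\hat m-m\|^2\le(1+C\delta)R(g_{\beta_0}\mathcal F)+Cq/\delta^2$$

*whenever $m=g_{\beta_0}r$ with $r\in\mathcal F$ and $nE|\hat\beta-\beta_0|^2\le cq$. The constant $C$ depends only on $c$.*

*Proof.* We use Le Cam's discretization. Let $N$ and $N_0$ be the integer vectors nearest to $\sqrt n\hat\beta$ and $\sqrt n\beta_0$, and put $\check\beta=N/\sqrt n$. Then $E|N-N_0|^2\le Cq$ and $E\|g_{\check\beta}-g_{\beta_0}\|^2\le Cq$. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, Gibbs' inequality bounds the entropy of $N$ by $E|N-N_0|^2+q\log2\le Cq$.

Let $S_\beta$ be minimax for the convex class $g_\beta\mathcal F$ at level $\tau$. Put $\theta_\beta=g_\beta r$ and $\hat m=\tilde S_{\check\beta}(Y)$. Every member of $g_\beta\mathcal F$ is within $c\|g_\beta-g_{\beta_0}\|$ of $g_{\beta_0}\mathcal F$, so (4) and (12) give

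$$\rho_\tau(S_\beta,\theta_\beta)\le\tau^2\Big\{\frac{1+\delta}{1-\delta}R(g_{\beta_0}\mathcal F)+\frac{c^2\|g_\beta-g_{\beta_0}\|^2}{\delta^2}\Big\}.$$

Also $E\|\theta_{\check\beta}-m\|^2\le Cq$. Insert these bounds in (13), and use

$$\|\hat m-m\|^2\le(1+\delta)\|\hat m-\theta_{\check\beta}\|^2+(1+1/\delta)\|\theta_{\check\beta}-m\|^2.$$

This completes the proof. ∎

Under these assumptions the exact minimax risk for the least false guide is attained to first order when $q=o(R(g_{\beta_0}\mathcal F))$. The guide may be rough as a function of $x$, and it may cross zero.

## 4. Minimax comparison

So far a pilot estimate has been given. We now assume only that the guide belongs to a family $\mathcal G$. The guide itself may then be impossible to estimate, since different pairs of guide and correction can produce the same $m$.

Let $0<\delta\le1/4$. We use the sample cloning of Nemirovski (2000). Put $(p_0,p_1,p_2)=(\delta,1-2\delta,\delta)$, draw independent centred normal vectors $\xi_j$ at noise levels $p_j^{-1/2}$, and set

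$$Y^{(j)}=Y+\xi_j-\sum_lp_l\xi_l.$$

A covariance calculation shows that the $Y^{(j)}$ are independent, with mean $m$ and noise levels $p_j^{-1/2}$.

We also need the oracle inequality for exponential weights (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008). Given fixed vectors $v_1,\dots,v_N$ and an observation $y=m+s\epsilon$, let $\hat v$ be their average with weights proportional to $\exp\{-\|y-v_j\|^2/(4s^2)\}$. For every probability vector $\pi$,

$$E\|\hat v-m\|^2\le\sum_j\pi_j\|v_j-m\|^2+4s^2\sum_j\pi_j\log(N\pi_j). \tag{14}$$

**Lemma 3**

*Assume condition 1, and let $K_1,\dots,K_N$ be convex classes with $R(K_j)\le R_*$. There is an estimator based on $Y^{(1)}$ and $Y^{(2)}$ whose risk, for every $m$ and every non-empty $J\subset\{1,\dots,N\}$, is at most*

$$(1+10\delta)R_*+\frac1{\delta^2}\max_{j\in J}\operatorname{dist}(m,K_j)^2+\frac4\delta\log\frac N{|J|}.$$

*Proof.* Compute $v_j$ from $Y^{(1)}$ by the rule in (12) for $K_j$. Combine these vectors by exponential weights using $Y^{(2)}$, and apply (14) conditionally, with $\pi$ uniform on $J$. Finally, $(1+\delta)/\{(1-\delta)(1-2\delta)\}\le1+10\delta$ for $\delta\le1/4$. ∎

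The choice $\delta=\min\{1/4,(k/R_*)^{1/3}\}$ gives the elementary bound

$$\inf_{0<\delta\le1/4}\{(1+10\delta)R_*+k/\delta^2\}\le\big(R_*^{1/3}+4k^{1/3}\big)^3. \tag{15}$$

### 4.1. A totally bounded family of guides

Write $\mathcal G\mathcal F=\{gr:g\in\mathcal G,\ r\in\mathcal F\}$. The benchmark is $R_*=\sup_{g\in\mathcal G}R(g\mathcal F)$, the minimax risk of a statistician who is told the guide.

**Theorem 4**

*Assume condition 1. Let $\mathcal F$ be convex with coordinates bounded in absolute value by $c$. Suppose that every member of $\mathcal G$ is within $\eta$ of one of $g_1,\dots,g_N\in\mathcal G$. Then*

$$R_*^{1/3}\le R(\mathcal G\mathcal F)^{1/3}\le R_*^{1/3}+4(c^2\eta^2+\log N)^{1/3}.$$

*Proof.* The lower bound holds by inclusion. Every member of $\mathcal G\mathcal F$ is within $c\eta$ of some $K_j=g_j\mathcal F$. Apply lemma 3 with $J=\{j\}$, note that $4/\delta\le1/\delta^2$, and use (15). ∎

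### 4.2. A convex family of guides

Covering numbers are of no use for unbounded families, such as all linear functions or all monotone functions. For additive guides they can be replaced by the minimax risk of the family itself.

**Theorem 5**

*Assume condition 1. There is a universal constant $C$ such that, for all convex $\mathcal G,\mathcal F\subset\mathbb R^n$,*

$$R(\mathcal F)^{1/3}\le R(\mathcal G+\mathcal F)^{1/3}\le R(\mathcal F)^{1/3}+C\,R(\mathcal G)^{1/3}.$$

*Proof.* The lower bound holds because $\mathcal G+\mathcal F$ contains a translate of $\mathcal F$. For the upper bound, lemma 1 reduces the problem to finite subsets of $\mathcal G+\mathcal F$, so we may take both classes to be polytopes. We may also assume that neither is a single point. Write $k=R(\mathcal G)$ and $V=R(\mathcal G+\mathcal F)\ge k$.

Two points at distance $\Delta\le2$ have minimax risk at least $(\Delta^2/4)\Phi(-1)\ge\Delta^2/26$. If $k<1/7$, convexity therefore shows that $\mathcal G$ has squared diameter at most $26k$. Theorem 2 with a non-random guide then gives the result. Assume from now on that $k\ge1/7$.

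*Packing numbers.* Let $\mathcal P(A,u)$ be the largest number of points of $A$ with mutual distances greater than $u$, and put $s=4\sqrt k$. Consider $M$ points of $\mathcal G$ with mutual distances greater than $u\ge s$, all within $2u$ of some point of $\mathcal G$. Shrinking towards that point, we may take $u=s$.

Draw one of the $M$ points uniformly and observe it with noise. The point nearest to the minimax estimate is wrong with probability at most $4k/s^2=1/4$, while the mutual information is at most $(2s)^2/2=32k$. Fano's inequality gives $\frac34\log M\le32k+\log2$, so $\log M\le50k$. A maximal $2u$-packing is a $2u$-cover, and hence, as in Yang & Barron (1999),

$$\mathcal P(A,u)\le e^{50k}\,\mathcal P(A,2u)\qquad\text{for }A\subset\mathcal G,\ u\ge s. \tag{16}$$

*A preliminary estimate.* Apply theorem 1 with $\tau=L=2$ to a minimax rule for $\mathcal G+\mathcal F$, using $Y^{(0)}$. By (4) and (10), this gives an estimate $z_0$ with

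$$P\{\|z_0-m\|^2>(4V+8t)/\delta\}\le e^{-t}\qquad\text{for all }t>0,\ m\in\mathcal G+\mathcal F.$$

Let $z$ be the point nearest to $z_0$ in a finite $1$-net contained in $\mathcal G+\mathcal F$. Then $\|z-m\|\le2\|z_0-m\|+1$. Since $V\ge1/7$, it follows that $E\|z-m\|^4\le C_0V^2/\delta^2$ for a universal $C_0\ge1$. Put

$$a^2=8C_0V/\delta^5,\qquad\eta=\delta^4/(8\sqrt{C_0}).$$

Because $(x-a)_+^2\le x^4/a^2$ for $x\ge0$,

$$E(\|z-m\|-a)_+^2\le\delta^3V/8,\qquad\eta^2a^2=\delta^3V/8. \tag{17}$$

*Local models.* Condition on $z$, and consider the non-empty convex set

$$A=\{g\in\mathcal G:\|g+r-z\|\le a\text{ for some }r\in\mathcal F\}.$$

Let $c_1,\dots,c_N$ be a maximal $2s$-packing of $(1+\eta)A$, so that $N\le\mathcal P(A,s)$. Define

$$K_j=c_j-\eta z+(1+\eta)\mathcal F.$$

By (4), $R(K_j)\le(1+\eta)^2R(\mathcal F)$. The number $N$ may be enormous, but we show that a large enough fraction of these models pass near $m$. The count is in the spirit of Ruzsa's covering argument (see Tao & Vu, 2006).

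Let $m^\circ=g+r$, with $g\in\mathcal G$ and $r\in\mathcal F$, be the point on the segment from $z$ to $m$ at distance $\min(a,\|z-m\|)$ from $z$. Then $g\in A$, and $g+\eta A\subset(1+\eta)A$ by convexity. The set $g+\eta A$ contains $\mathcal P(A,4s/\eta)$ points with mutual distances greater than $4s$. Each is within $2s$ of some $c_j$, and different points give different indices. Let $J$ be the set of these indices. Iterating (16),

$$\log(N/|J|)\le50k\lceil\log_2(4/\eta)\rceil\le Ck\log(1/\delta).$$

For $j\in J$ there are $g'\in A$ and $r'\in\mathcal F$ with $\|c_j-g-\eta g'\|\le2s$ and $\|g'+r'-z\|\le a$. The point $c_j-\eta z+r+\eta r'$ belongs to $K_j$. It differs from $m^\circ$ by

$$(c_j-g-\eta g')+\eta(g'+r'-z).$$

Thus $\operatorname{dist}(m,K_j)\le2s+\eta a+(\|z-m\|-a)_+$ for all $j\in J$.

*Conclusion.* The models $K_j$ depend on the data only through $Y^{(0)}$, and they do not depend on $m$. Apply lemma 3 conditionally on $Y^{(0)}$, take expectations using (17), and take the supremum over $m$. We find

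$$V\le(1+10\delta)(1+\eta)^2R(\mathcal F)+\frac3{\delta^2}\Big(64k+\frac{\delta^3V}4\Big)+\frac{Ck}\delta\log\frac1\delta.$$

Since $V$ is finite, this yields $V\le(1+C\delta)R(\mathcal F)+Ck/\delta^2$ for all $\delta\le1/4$. Rescaling $\delta$ by a constant and using (15) completes the proof. ∎

Hence a convex family of additive guides is asymptotically free whenever its own minimax risk is of smaller order than that of the convex correction class. This holds for every design and however the two classes overlap.

## 5. Performance in a least favourable example

We finally show that the cube root belongs to the problem and is not caused by our choice of estimator.

**Theorem 6**

*Assume condition 1. For every $0<\gamma\le1/4$ there exist $n$, a convex class $\mathcal F\subset\mathbb R^n$ and a number $0<k\le\gamma^3R(\mathcal F)$ such that, with $\mathcal G=\{g:\|g\|^2\le k\}$,*

$$R(\mathcal G+\mathcal F)\ge(1+\gamma/40)R(\mathcal F).$$

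*Proof.* Take orthonormal vectors $v_i$ and $v_{ij}$ for $i\le N$ and $j\le M$, and write $y_i$ and $y_{ij}$ for the corresponding coordinates of the data. Put

$$t=(2\log N)^{1/2},\qquad a=\frac t{1-\gamma},\qquad b^2=\frac{8a^2}\gamma,\qquad k=4\gamma^2a^2=\frac{\gamma^3b^2}2.$$

Let $\mathcal F$ be the convex hull of the points $av_i+bv_{ij}$. We keep $\gamma$ fixed and let $N\to\infty$, with $M=M(N)$ chosen below.

*Upper bound for $\mathcal F$.* Let a member of $\mathcal F$ have weights $\lambda_{ij}$, and put $\lambda_i=\sum_j\lambda_{ij}$ and $\lambda^*=\max_i\lambda_i$. Estimate it by $av_{\hat\imath}$, where $\hat\imath$ maximizes $y_i$. Since $\sum\lambda_{ij}^2\le\lambda^*$, the loss is at most

$$2a^2(1-\lambda_{\hat\imath})+b^2\lambda^*.$$

If $\lambda^*\le1-\gamma/4$, this is at most $b^2$. Otherwise the largest mean among the $y_i$ exceeds all the others by at least $a(1-\gamma/2)=t+\gamma a/2$. Then $\lambda_{\hat\imath}=\lambda^*$ except with probability at most $N\Phi(-t)+\Phi(-\gamma a/2)=o(1)$. The loss is at most $b^2$ when $\lambda_{\hat\imath}=\lambda^*$, and at most $2b^2$ always. Hence, uniformly in $M$,

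$$R(\mathcal F)\le\{1+o(1)\}b^2. \tag{18}$$

*Lower bound for $\mathcal F$.* Put $\Lambda_i=M^{-1}\sum_j\exp(by_{ij}-b^2/2)$. Under both priors used below, exactly one $y_{ij}$ has non-zero mean. For fixed $N$, therefore, every $\Lambda_i$ tends to 1 in probability as $M\to\infty$.

Draw $j_0$ uniformly and let $m=av_1+bv_{1j_0}$. The Bayes risk is $b^2(1-Ew)$, where

$$w=\exp(by_{1j_0}-b^2/2)/(M\Lambda_1)$$

is the posterior probability of the true index. As $w\to0$ in probability when $M\to\infty$, we have $R(\mathcal F)\ge b^2/2$ for large $M$. This gives $k\le\gamma^3R(\mathcal F)$.

*Lower bound for $\mathcal G+\mathcal F$.* Put $a'=a-\sqrt k=(1-2\gamma)a$. Draw $(i_0,j_0)$ uniformly and let $m=a'v_{i_0}+bv_{i_0j_0}$, which lies in $\mathcal G+\mathcal F$. Let $w_{ij}$ be the posterior probabilities and $w_i=\sum_jw_{ij}$. The Bayes risk is

$$a'^2(1-Ew_{i_0})+b^2(1-Ew_{i_0j_0})\ge(a'^2+b^2)(1-Ew_{i_0}).$$

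The weight $w_i$ is proportional to $\exp(a'y_i)\Lambda_i$. Enlarge $M$ so that all the $\Lambda_i$ lie in $[1/2,2]$ with probability at least $1-1/N$. On that event,

$$w_{i_0}\le4\exp\Big\{a'\Big(y_{i_0}-\max_{i\ne i_0}y_i\Big)\Big\}.$$

In probability, $y_{i_0}/t\to(1-2\gamma)/(1-\gamma)<1$ and $\max_{i\ne i_0}y_i/t\to1$. Thus $Ew_{i_0}\to0$. Since $a'^2/b^2=(1-2\gamma)^2\gamma/8\ge\gamma/32$,

$$R(\mathcal G+\mathcal F)\ge\{1-o(1)\}(1+\gamma/32)b^2.$$

Comparison with (18) proves the theorem for large $N$. ∎

In this example the guide $\hat g=0$ has squared error at most $k$ for every $g_0\in\mathcal G$, and $R(\mathcal G)\le k$. Theorems 2 and 5 bound the relative increase of risk by a multiple of $\{k/R(\mathcal F)\}^{1/3}$, and theorem 6 shows that no procedure can reduce this order over all convex classes. Taking $\gamma$ small also shows that the square root of the minimax risk is not subadditive over sums of convex classes. We have not determined the best constant in (3), and in particular we do not know whether $C=1$ is possible.

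## References

Bellec, P. C. & Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

Dalalyan, A. & Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* **72**, 39–61.

Fan, J., Wu, Y. & Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Ann. Statist.* **37**, 4153–4183.

Gao, H.-Y. & Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statist. Sinica* **7**, 855–874.

Glad, I. K. (1998). Parametrically guided non-parametric regression. *Scand. J. Statist.* **25**, 649–668.

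Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59**, 2405–2410.

Hjort, N. L. & Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882–904.

Leung, G. & Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396–3410.

Li, S. & Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.

Martins-Filho, C., Mishra, S. & Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. *Econometric Rev.* **27**, 542–573.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

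Nemirovski, A. (2000). Topics in non-parametric statistics. *Lectures on probability theory and statistics.* Lecture Notes in Mathematics **1738**, 85–277. Springer, Berlin.

Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

Russo, D. & Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. Mach. Learn. Res.* **51**, 1232–1240.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

Tao, T. & Vu, V. (2006). *Additive combinatorics.* Cambridge University Press, Cambridge.

Yang, Y. & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.

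Yukawa, M. (2025). Continuous relaxation of discontinuous shrinkage operator: proximal inclusion and conversion. *IEEE Open J. Signal Process.* **6**.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.
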